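# The limit of feature screening for ultrahigh-dimensional data missing at random

Claude

*Autonomous unpublished manuscript*

**Abstract:** Screening methods for incomplete covariates usually assume that missingness is explained by a few fully observed variables. We determine what is possible when it is only known to be at random in Rubin's sense. Within each response class, the $p$ categorical covariates follow a pairwise log-linear model with weak interactions on an unknown graph of degree at most $d$. Each entry is missing with probability at most $\eta\le1/2$. For binary data with $\log n\ll\log p\le n$, the smallest correlation that can be screened from $n$ records is of order $\sqrt{\log p/n}$ when $\eta\sqrt d$ is below a constant. It is of order $\sqrt{\log p/n}+\eta^2$ when $\eta\sqrt d$ is above a larger constant. In the second case, a signal of fixed size can be hidden from every procedure until $n$ reaches a power of $p$, although the model is identifiable. The upper bounds are attained by chained imputation, without estimating the missingness mechanism.

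**Keywords:** group feature screening; sure screening property; chi-square statistic; missing at random; minimax lower bound

**Mathematics Subject Classification:** 62H30, 62D10, 62C20

## 1. Introduction

Feature screening is useful because its sample size needs to grow only with the logarithm of the dimension. J. Fan and J. Lv [1] established this for correlation screening. D. Huang et al. [2] treated categorical data with Pearson's chi-square statistic, and L. Ni et al. [3] adjusted that statistic for the number of categories.

For covariates missing at random (MAR), L. Ni et al. [4] proposed a two-stage method. H. He et al. [5], whose paper is our starting point, extended it to groups and asked about other missingness mechanisms. Both methods assume that each missing indicator is explained by the response and a few fully observed covariates, which the first stage must find. The MAR condition of D. B. Rubin [6] is much weaker: missingness may depend in any way on whichever entries are observed.

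J. M. Robins and Y. Ritov [7] showed that, with high-dimensional covariates, something must be assumed about either the mechanism or the data. The natural hope is that a sparse, weakly dependent covariate model is enough, since the likelihood then ignores the mechanism. Existing results stop short of this.

- B.-E. Chérief-Abdellatif and J. Näf [8] and Y. Zou et al. [9] allowed general MAR under positivity conditions, but estimated the whole density and did not address $p\gg n$.
- P.-L. Loh and M. J. Wainwright [10] and S. Goel et al. [11] obtained logarithmic sample sizes for sparse regression and Ising models, with entries deleted independently of the data.
- F. Liang et al. [12] proved consistency of high-dimensional iterative imputation, taking a contraction property as a hypothesis.

In this paper we show that the hope is false, and we find the order of the loss. For weakly interacting binary covariates of degree $d$, there is a phase transition at missing rate $\eta\asymp d^{-1/2}$. Below it, screening attains the complete-data rate under every MAR mechanism. Above it, a correlation of order $\eta^2$ can be concealed from any procedure that has fewer than polynomially many records. The order $\eta^2$ is sharp.

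The lower bound is the main contribution. It rests on a recursive construction in which each layer of covariates conceals the signal of the layer above. Its last step, planting weak links at unknown locations, is familiar from sparse regression; see T. T. Cai and Z. Guo [13]. The upper bound combines chained imputation [14], nodewise penalized regression [15] and the sample splitting used in analyses of the EM algorithm [16].

Section 2 gives the method and the theorems, and Section 3 concludes. The proofs are in the Supplementary. The paper is theoretical and reports no numerical studies.

## 2. Theory and method

### 2.1. Symbol and definition

The response $Y\in\{1,\dots,R\}$ is always observed, and $p_r=P(Y=r)$. The covariate vector is $X\in\{1,\dots,J\}^p$. A component $X_k$ may be a single variable, or the combination class of a group that is observed or missing as a unit.

A *record* $o$ is a vector with entries in $\{1,\dots,J\}\cup\{*\}$, where $*$ means missing. Write $x\in o$ if $x$ agrees with $o$ at every observed entry. Write $o^k$ for $o$ with entry $k$ erased. The record $O$ is *missing at random* if

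$$P(O=o\mid X=x,Y=r)=m_r(o)\,I(x\in o),\qquad \sum_{o\ni x}m_r(o)=1\quad\text{for all }x .$$

The functions $m_r\ge0$ are unknown. We observe $n$ independent copies of $(Y,O)$, with $n,p\ge2$. Put $\Lambda=\log(pn)$. For a vector or matrix, $|\cdot|$ is the largest absolute entry.

Within each class we use the pairwise log-linear model

$$P(X=x\mid Y=r)\propto\exp\Big\{\sum_k\theta_{kk}(x_k)+\sum_{j<k}\theta_{kj}(x_k,x_j)\Big\}.\tag{2.1}$$

Each vector $\theta_{kk}$ sums to zero, and each matrix $\theta_{kj}=\theta_{jk}^T$ has zero row and column sums. All parameters may depend on $r$.

For an array $v=(v_j)_{j\le p}$ with the shape and centering of the row $\theta_k=(\theta_{kj})_{j\le p}$, put

$$F_v(x)=v_k+\sum_{j\ne k}v_j(\cdot,x_j)\in\mathbb R^J,\qquad \|v\|=\sum_{j\ne k}|v_j| .$$

Let $\sigma(F)$ be the probability vector proportional to $e^{F}$. Given the class and the other covariates, $X_k$ has law $\sigma(F_{\theta_k}(X))$. Fix $H>0$ and $0<\alpha<1$, and let
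$$\Theta_k=\{v:|v_k|\le H,\ \|v\|\le\alpha\}.$$

### 2.2. Adjusted Pearson chi-square statistic

Let $P_{kra}=P(X_k=a\mid Y=r)$ and $w_{ka}=\sum_rp_rP_{kra}$. The screening index of [3,5] is

$$\Delta_k=\frac1{\log J}\sum_{r=1}^R\sum_{a=1}^J\frac{p_r(P_{kra}-w_{ka})^2}{w_{ka}}.\tag{2.2}$$

It is at most $(J-1)/\log J$. For binary $Y$ and $X_k$ it equals $\operatorname{Corr}(Y,X_k)^2/\log2$, so $\Delta_k^{1/2}$ is on the scale of a correlation.

### 2.3. Feature screening by chained imputation

To *impute* a record with rows $\hat\theta_k\in\Theta_k$, fill its missing entries with level 1 and make $\lceil\log n/\log(1/\alpha)\rceil$ sweeps. A sweep visits $k=1,\dots,p$. If entry $k$ is missing, it is redrawn from $\sigma(F_{\hat\theta_k}(\hat X))$, where $\hat X$ is the current vector.

Each class is treated separately. Let $n_r$ be its size and $\nu_t=\lceil4^t\Lambda\rceil$. Let $T$ be the largest integer with $\sum_{t=0}^{T-1}\nu_t\le n_r/2$.

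**Step 1.** Start from $\hat\theta=0$. For $t=0,\dots,T-1$, impute $\nu_t$ unused records and replace each row by

$$\hat\theta_k\in\arg\min_{v\in\Theta_k}\Big\{-\frac1{\nu_t}\sum_{i}\log\sigma(F_v(\hat X_i))(\hat X_{ik})+\mu_t\|v\|\Big\}.\tag{2.3}$$

Here $\mu_t=2^{1-t}C_2$, with the constant $C_2=C_2(J,H,\alpha)$ of Lemma 3.

**Step 2.** Impute the remaining records and let $\hat P_{kra}$ be their frequencies. Compute $\hat\Delta_k$ from (2.2) with $\hat P_{kra}$ and $\hat p_r=n_r/n$, omitting empty rows and columns. Retain the covariates with the largest $\hat\Delta_k$.

The method uses only Gibbs sweeps and convex programs. It needs no knowledge of $\eta$, $d$, the graph or the mechanism.

### 2.4. Sure screening property and its limit

We use the following conditions.

(1) $p_r\ge c_1/R$ for all $r$, where $0<c_1\le1$.

(2) In each class, (2.1) holds with $\theta_k\in\Theta_k$ for all $k$. Each row has at most $d$ nonzero interaction matrices, where $d\ge1$.

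(3) The data are MAR, and $P(O_k=*\mid X,Y)\le\eta$ for all $k$.

(4) The data are MAR, and $m_r(o^k)\le\eta\,m_r(o)$ whenever $o_k\ne*$.

Condition (2) is a weak dependence condition of Dobrushin type. Taking $d=p-1$ removes sparsity altogether. Condition (3) requires neither complete records nor fully observed covariates. Condition (4) implies Condition (3) and is a strong form of positivity: the odds that an entry is missing are at most $\eta$, given the full data and all other missing indicators.

**Theorem 1.** (Sure screening property) *Under Conditions (1)–(3), there are $C,c_0>0$, depending only on $J,H,\alpha,c_1$, such that with probability at least $1-(pn)^{-1}$,*

$$\max_k\big|\hat\Delta_k^{1/2}-\Delta_k^{1/2}\big|\le e_n:=C\sqrt{\frac{R\log(pn)}n}+C\eta^2\,I(\eta\sqrt d>c_0).$$

*On this event, $\{k:\hat\Delta_k^{1/2}>2e_n\}$ contains every covariate with $\Delta_k^{1/2}>3e_n$ and none with $\Delta_k^{1/2}\le e_n$.*

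The term $\eta^2$ cannot be removed by any method. Call $X_k$ *dominant* if $\Delta_k>0$ and $\Delta_k\ge4\Delta_j$ for all $j\ne k$.

**Theorem 2.** (Impossibility of sure screening) *Let $J=R=2$. There are an absolute constant $C_0$ and positive constants $c=c(H,\alpha)$ and $c_d$, the latter depending only on $d$, with the following property. Let $\eta\le1/2$ and $\eta\sqrt d>C_0$, and put*

$$\gamma=\frac12-\frac{\log(C_0/\eta)}{\log d}>0 .$$

*Suppose that $0<\varepsilon\le c\eta^2$, that $s\ge1$ is an integer with $p\ge41(s+\log p)$, and that*

$$n\le\frac{c_d}{\varepsilon}\Big(\frac p{s+\log p}\Big)^{\gamma}.\tag{2.4}$$

*Then, for every possibly randomized procedure that retains at most $s$ covariates, there is a model satisfying Conditions (1)–(4) with a covariate $X_k$ such that:*

- *$X_k$ is dominant and $\operatorname{Corr}(Y,X_k)=\varepsilon$;*
- *$Y$ is independent of all other covariates given $X_k$;*
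- *$X_k$ is retained with probability at most $1/2$.*

Together the theorems give the minimax signal level. Let $\varepsilon^*$ be the infimum of the numbers $\varepsilon$ for which some procedure, retaining at most $s$ covariates, has the following guarantee. In every model satisfying Conditions (1)–(3), a dominant covariate with $\Delta_k^{1/2}\ge\varepsilon$ is retained with probability at least $2/3$.

**Corollary 1.** *Let $J=R=2$, and fix $d$ and $\eta\le1/2$. Let $n\to\infty$ with $1\le s\le n$, $\log p\le n$ and $\log p/\log n\to\infty$. For all sufficiently large $n$,*

$$\varepsilon^*\asymp\begin{cases}\sqrt{\log p/n},&\eta\sqrt d\le c_0,\\[2pt] \sqrt{\log p/n}+\eta^2,&\eta\sqrt d>C_0.\end{cases}$$

*The implied constants depend only on $H,\alpha,c_1$. The same holds with Condition (4) in place of Condition (3).*

The term $\eta^2$ disappears if the mechanism is known or if the sample is large relative to $p$.

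**Proposition 1.** *Assume Conditions (1), (2) and (4), with $\eta\le1$. With probability at least $1-(pn)^{-1}$, all the $\Delta_k^{1/2}$ can be estimated within*

*(a) $C\sqrt{R\Lambda/n}$ if the mechanism is known;*

*(b) $C\sqrt{Rdp\Lambda/n}$ if it is unknown.*

**Remark 1.** Theorem 2 is therefore not a failure of identification. At a fixed small signal, retaining a bounded number of covariates takes $O(\log p)$ records when the mechanism is known. When it is unknown and $\eta\sqrt d>C_0$, the number lies between the orders $(p/\log p)^\gamma$ and $p\log p$. For fixed $\eta$, the exponent $\gamma$ tends to $1/2$ as $d\to\infty$.

**Remark 2.** The construction works as follows. Suppose a covariate has $b$ neighbors, each with correlation $\tau$. Together they predict it with correlation about $\tau\sqrt b$. Deleting it according to their observed values can thus conceal a shift of order $\eta\tau\sqrt b$ in its mean.

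The links of size $\tau$ are concealed in turn by the next layer. If $\eta\sqrt b$ is large, the required links shrink geometrically, and the last ones can be hidden among the $p$ covariates. Weak dependence requires $b\tau\lesssim1$. Taking $b\asymp\eta^{-2}$ gives the signal $\eta^2$.

## 3. Conclusions

For weakly dependent pairwise models, the first stage of [4,5] can be dispensed with when the missing rate is below a constant multiple of $d^{-1/2}$, or when the signals exceed a constant multiple of $\eta^2$. Outside these ranges, up to constants, Rubin's condition does not support sure screening in ultrahigh dimension, even for binary data. Some further assumption, such as the one made in [4,5], is then necessary.

The constant $C_0$ given by our proof is large, so the transition is located only in order. We have not determined the exact power of $p$ needed above it. The upper bound does not cover strong interactions between groups.

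## Use of AI tools declaration

This article was written by an AI system.

## Supplementary

### A. The upper bound

In this part, $C$ and $c$ denote positive constants depending only on $J,H,\alpha,c_1$. "With high probability" means with failure probability at most $(pn)^{-5}$. In Lemmas 1–3 we work within one class and put

$$\mathcal E(v)=\sum_{a=1}^JE|F_v(X)(a)| .$$

Differentiating along a segment shows that the total variation distance between $\sigma(F)$ and $\sigma(F')$ is at most $|F-F'|/2$. Hence changing $x_j$ changes $\sigma(F_v(x))$ by at most $|v_j|$ in total variation. For $v\in\Theta_k$, all entries of $\sigma(F_v(x))$ are at least $c$.

**Lemma 1.** *Let $\hat\theta_k\in\Theta_k$ be fixed rows with $\max_k\mathcal E(\hat\theta_k-\theta_k)\le e$. An imputed record $\hat X$ can be coupled with a vector $\tilde X$ of law (2.1) so that*

$$\max_kP(\hat X_k\ne\tilde X_k)\le\frac{\eta e}{2(1-\alpha)}+\frac\eta n .$$

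*Proof.* Start $\tilde X$ at the true $X$ and run the same sweeps with the true rows. Couple each pair of updates optimally.

By MAR, the law of $X$ given $O=o$ is (2.1) conditioned on $x\in o$. The true updates preserve this law, so $(O,\tilde X)$ always has the law of $(O,X)$.

Let $D_j$ be the current disagreement probability at $j$. By Condition (3), the update at $k$ leaves

$$D_k\le\tfrac12E\big[I(O_k=*)\,|F_{\hat\theta_k-\theta_k}(\tilde X)|\big]+\sum_{j\ne k}|\hat\theta_{kj}|D_j\le\frac{\eta e}2+\alpha\max_jD_j .$$

Initially $D_j\le\eta$. Each sweep multiplies any excess of $\max_jD_j$ over $\eta e/(2-2\alpha)$ by at most $\alpha$. ∎

We use the following form of the concentration inequality of [17]. Suppose that changing coordinate $l$ changes the conditional law of coordinate $j$ by at most $a_{jl}$ in total variation, where $(a_{jl})$ is symmetric with row sums at most $\alpha<1$. If changing coordinate $l$ changes $f$ by at most $b_l$, then

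$$P(|f-Ef|\ge u)\le2\exp\Big(-c_\alpha u^2\Big/\sum_lb_l^2\Big).\tag{S1}$$

Under Condition (2) this applies with $a_{jl}=|\theta_{jl}|$ for $j\ne l$ and $a_{jj}=0$.

**Lemma 2.** *For every array $v$ at node $k$,*
$$\Big(\sum_{j\ne k}|v_j|^2\Big)^{1/2}\le C\mathcal E(v),\qquad |v_k|\le\mathcal E(v)+\|v\|.$$

*Proof.* The second bound is the triangle inequality. For the first, fix $a$ and put $f_j=v_j(a,\cdot)$, $f=F_v(X)(a)$ and $S^2=\sum_{j\ne k}|f_j|^2$. Let

$$g=\sum_{j\ne k}\{f_j(X_j)-E[f_j(X_j)\mid X_{-j}]\}.$$

Each $f_j$ sums to zero and all conditional probabilities are at least $c$. Therefore
$$\operatorname{Cov}(f,g)=\sum_jE\operatorname{Var}(f_j(X_j)\mid X_{-j})\ge cS^2.$$

Changing $x_l$ changes $f$ by at most $2|f_l|$, and changes $g$ by at most $2|f_l|+2\sum_ja_{jl}|f_j|$, where $f_k=0$. The matrix $(a_{jl})$ has operator norm at most $\alpha$. So (S1) gives $\|g\|_{L^2}\le CS$ and $\|f-Ef\|_{L^4}\le CS$.

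The Cauchy–Schwarz inequality now gives $\|f-Ef\|_{L^2}\ge cS$. By Hölder's inequality,

$$2E|f|\ge\|f-Ef\|_{L^1}\ge\|f-Ef\|_{L^2}^3\big/\|f-Ef\|_{L^4}^2\ge cS .$$

Summing over $a$ completes the proof. ∎

**Lemma 3.** *Let $\hat X_1,\dots,\hat X_\nu$ be independent and identically distributed. Suppose each can be coupled with law (2.1) with disagreement probability at most $D$ at every coordinate. Put $\lambda=D+\sqrt{\Lambda/\nu}$. There is a constant $C_2\ge1$ such that, with high probability, the solutions of (2.3) with penalty $\mu$ satisfy, for all $k$:*

*(i) $\mathcal E(\hat\theta_k-\theta_k)\le C\sqrt{\lambda+\mu}$;*

*(ii) $\mathcal E(\hat\theta_k-\theta_k)\le C\mu\sqrt d$, provided that $\mu\ge C_2\lambda$.*

*Proof.* Let $\mathcal L$ be the unpenalized loss, and put $\mathcal E_\nu(v)=\nu^{-1}\sum_{i,a}|F_v(\hat X_i)(a)|$. We first show that, with high probability, for all $k$ and $v$,

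$$|\nabla\mathcal L(\theta_k)[v]|+|\mathcal E_\nu(v)-\mathcal E(v)|\le C\lambda(|v_k|+\|v\|).\tag{S2}$$

The entries of the gradient are sample averages of
$$\{\sigma(F_{\theta_k}(x))(a)-I(x_k=a)\}\,I(x_j=a'),\qquad j\ne k,$$
or of the same functions without the last factor. These have mean zero under (2.1). By the coupling, their means under the imputed law are at most $3D$ in absolute value. Hoeffding's inequality and a union bound give the first part of (S2).

For the second part, the coupling gives $|E\mathcal E_\nu(v)-\mathcal E(v)|\le2JD\|v\|$. Each $F_v(\cdot)(a)$ is a combination of at most $pJ$ indicators, with coefficients of $\ell_1$ norm at most $J(|v_k|+\|v\|)$. The unit $\ell_1$ ball of such combinations has Rademacher complexity at most $\sqrt{2\log(2pJ)/\nu}$. Symmetrization, the contraction inequality for the absolute value, and the bounded differences inequality complete the proof of (S2).

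Now take $v=\hat\theta_k-\theta_k$. On $\Theta_k$, the second derivative of $\mathcal L$ in direction $v$ is an average of variances of the centered vectors $F_v(\hat X_i)$, under laws with entries at least $c$. It is therefore at least $c\,\mathcal E_\nu(v)^2$. Let $\mathcal N$ be the true neighborhood of $k$. Optimality of $\hat\theta_k$ gives

$$c\,\mathcal E_\nu(v)^2\le|\nabla\mathcal L(\theta_k)[v]|+\mu\|v_{\mathcal N}\|-\mu\|v_{\mathcal N^c}\| .\tag{S3}$$

The quantities $|v_k|$, $\|v\|$ and $\mathcal E(v)$ are bounded by a constant. So (S2) and (S3) give (i).

For (ii), choose $C_2$ so large that the gradient term is at most $\frac\mu4(|v_k|+\|v\|)$. By Lemma 2 this is at most $\frac\mu4\mathcal E(v)+\frac\mu2\|v\|$. Lemma 2 also gives $\|v_{\mathcal N}\|\le C\sqrt d\,\mathcal E(v)$. Thus (S3) yields

$$c\,\mathcal E_\nu(v)^2+\tfrac\mu2\|v_{\mathcal N^c}\|\le C\mu\sqrt d\,\mathcal E(v).$$

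It follows that $|v_k|+\|v\|\le C\sqrt d\,\mathcal E(v)$. By (S2), $\mathcal E_\nu(v)\ge(1-C\mu\sqrt d)\,\mathcal E(v)$. If $C\mu\sqrt d\le1/2$, the last display gives (ii). Otherwise (ii) holds because $\mathcal E(v)$ is bounded. ∎

**Lemma 4.** *If $|\hat p_r/p_r-1|\le\varrho$ and $|\hat P_{kra}-P_{kra}|\le\varrho$ for all $r,a$, then $|\hat\Delta_k^{1/2}-\Delta_k^{1/2}|\le C\varrho$.*

*Proof.* Both statistics are bounded, so we may assume that $\varrho$ is small. The quantity $\Delta_k^{1/2}$ is a weighted Euclidean norm of $(P_{kra}-w_{ka})_{r,a}$, with weights $p_r/(w_{ka}\log J)$. Since $w_{ka}\ge c$, the weights have bounded sum. Estimation changes each weight by a factor $1+O(\varrho)$ and each entry by $O(\varrho)$. ∎

**Proof of Theorem 1.** We may assume that $R\Lambda/n$ is small, since otherwise the bound is trivial. By Chernoff's bound, with high probability $|\hat p_r/p_r-1|\le C\sqrt{R\Lambda/n}$ for all $r$. In particular $n_r\ge cn/R$. Condition on the responses and fix a class.

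Let $D_t$ be the coupling error of imputation after $t$ rounds, so $D_0\le1$. Each round uses fresh records, and Lemma 3 applies conditionally on the past with $\lambda\le D_t+2^{-t}$. Also $1/n\le2^{-t}$ for $t<T$. Lemmas 1 and 3(i) give

$$D_{t+1}\le C\eta\sqrt{D_t+2^{-t}}\le\tfrac14(D_t+2^{-t})+C^2\eta^2 .$$

By induction, $D_t\le2^{-t}+2C^2\eta^2$.

Suppose next that $\eta\sqrt d\le c_0$. If $D_t\le2^{-t}$, then $\mu_t\ge C_2\lambda$. For small $c_0$, Lemmas 1 and 3(ii) give
$$D_{t+1}\le C\eta\sqrt d\,2^{-t}\le2^{-t-1}.$$
So in this case $D_t\le2^{-t}$ for all $t\le T$.

Maximality of $T$ gives $2^{-T}\le\sqrt{6\Lambda/n_r}$. At least $n_r/2$ records remain for Step 2. By Hoeffding's inequality, with high probability
$$\max_{k,a}|\hat P_{kra}-P_{kra}|\le D_T+C\sqrt{\Lambda/n_r}.$$
A union bound over rounds and classes, followed by Lemma 4, proves the theorem. ∎

### B. The lower bound

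All variables now take the values $\pm1$, and $\eta\le1/2$. In Lemmas 5–8, $E$ is the uniform average and $C$ is an absolute constant.

For $w\in\{\pm1\}^b$ and complex $\zeta$, put $\Pi_\zeta(w)=\prod_j(1+\zeta w_j)$. Let $\mathcal B$ be the convex hull of the *atoms*

$$\sum_{j\notin I}q_j(w_I)\,w_j,\qquad I\subseteq\{1,\dots,b\},\quad -1\le q_j\le1 .$$

This set is compact and symmetric.

We use the following identity twice. If $j\in U$ and $V$ is a uniformly random subset of $U$, then

$$\prod_{l\in U\setminus\{j\}}(1+\zeta_lw_l)=E_V\Big[2I(j\notin V)\prod_{l\in V}(1+2\zeta_lw_l)\Big].\tag{S4}$$

**Lemma 5.** *Let $\zeta,\zeta'$ lie in the rectangle $|\operatorname{Re}\zeta|\le1/b$, $|\operatorname{Im}\zeta|\le2/\sqrt b$. For every complex $a$, the real and imaginary parts of $a(\Pi_\zeta-\Pi_{\zeta'})$ lie in $C|a||\zeta-\zeta'|\,\mathcal B$.*

*Proof.* By (S4),
$$\frac{d}{d\zeta}\Pi_\zeta=E_V\sum_{j\notin V}2w_j\prod_{l\in V}(1+2\zeta w_l).$$
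On the rectangle, $|1\pm2\zeta|^2\le1+24/b$. So the product has modulus at most $e^{12}$. Integrate along the segment from $\zeta'$ to $\zeta$. ∎

**Lemma 6.** *Let $0<\beta\le1/(10b)$ and $|h|\le\beta/2$. Let $\mathcal C$ be the convex hull of the functions*

$$G_{I,t}(w)=\prod_{j\in I}(1+hw_j)\prod_{j\notin I}\{1+t_j(w_I)w_j\},\qquad|t_j|\le\beta .$$

*Then $\Pi_h+\frac\beta4\mathcal B\subseteq\mathcal C$.*

*Proof.* Given an atom $f=\sum_{j\notin I}q_jw_j$, put $t_j=h+\beta q_j/2$. For $\vartheta\in[0,1]$ put $\zeta_j=h+\vartheta\beta q_j/2$. Differentiate the product in $\vartheta$ and apply (S4) with $U=I^c$. This gives

$$G_{I,t}-\Pi_h-\frac\beta2f=\beta\int_0^1E_V\sum_{j\notin I\cup V}q_jw_j\,(\rho_{V,\vartheta}-1)\,d\vartheta,$$

where
$$\rho_{V,\vartheta}=\prod_{l\in I}(1+hw_l)\prod_{l\in V}(1+2\zeta_lw_l).$$

The function $\rho_{V,\vartheta}$ depends only on $w_{I\cup V}$, and $|\rho_{V,\vartheta}-1|\le e^{1/5}-1<1/4$. So the integral term lies in $\frac\beta4\mathcal B$. Taking convex combinations, we obtain

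$$\Pi_h+\tfrac\beta2\mathcal B\subseteq\mathcal C+\tfrac\beta4\mathcal B .$$

All these sets are compact and convex. Subtracting the support function of $\frac\beta4\mathcal B$ from both sides proves the claim. ∎

The next lemma contains the gain $\eta\sqrt b$. Given $h$ and $\tau$, define $W_+(w)$ and $W_-(w)$ by

$$(1+hx)\Pi_{\tau x}=W_++xW_-,\qquad x=\pm1 .$$

**Lemma 7.** *There is an absolute constant $C_1\ge1$ with the following property. Let $0<b\tau\le1/40$ and $|h|,|t|\le\eta\tau\sqrt b/64$. Then $1\in\Pi_{\tau x}+C_1\tau\mathcal B$ for $x=\pm1$. Moreover, there are a function $u:\{\pm1\}^b\to[0,\eta/4]$ and functions $\Gamma_x\in\Pi_{\tau x}+C_1\tau\mathcal B$ such that, for all $x$ and $w$,*

$$uW_++(1+hx)\Big\{\tfrac12\Gamma_x+\big(\tfrac12-u\big)\Pi_{\tau x}\Big\}=1+tx .\tag{S5}$$

*Proof.* Lemma 5 gives $\Pi_{\pm\tau}-1\in C\tau\mathcal B$. This is the first claim. Since $EW_-=h$, it also gives $W_--EW_-\in C\tau\mathcal B$.

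Put $\zeta=\mathrm i/\sqrt b$ and $\phi=\operatorname{Im}\Pi_\zeta$. Then $|\phi|\le(1+1/b)^{b/2}<2$. Multiplying coordinatewise gives

$$\Pi_\zeta\Pi_{\pm\tau}=a_\pm\Pi_{\zeta_\pm},\qquad a_\pm=(1\pm\tau\zeta)^b,\quad\zeta_\pm=\frac{\zeta\pm\tau}{1\pm\tau\zeta}.$$

Here $|\zeta_\pm-\zeta|\le2\tau$ and $|a_\pm-1|\le2\tau\sqrt b$. Also
$$\operatorname{Im}a_+\ge\sin\{b\arctan(\tau/\sqrt b)\}\ge\tau\sqrt b/2.$$

Set $a_0=E[\Pi_\zeta W_-]=h\operatorname{Re}a_++\mathrm i\operatorname{Im}a_+$. Then $|a_0|\le C\tau\sqrt b$, and

$$\Pi_\zeta W_--a_0=\sum_\pm\pm\frac{1\pm h}2\,a_\pm(\Pi_{\zeta_\pm}-\Pi_\zeta)+a_0(\Pi_\zeta-\Pi_0).$$

Take imaginary parts and apply Lemma 5. Since $|a_0||\zeta|\le C\tau$, we get $\phi W_--E[\phi W_-]\in C\tau\mathcal B$.

Let $u=\frac\eta8(1+\kappa\phi/2)$, where

$$\kappa=\frac{16\{(1-\eta/8)h-t\}}{\eta\operatorname{Im}a_+}.$$

The bounds on $h$ and $t$ give $|\kappa|\le1$, so $0\le u\le\eta/4$. Because $E[\phi W_-]=\operatorname{Im}a_+$, this choice gives $E[uW_-]=h-t$. The two inclusions above give $uW_--(h-t)\in C\tau\mathcal B$.

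Finally, put

$$\Gamma_x=2-\Pi_{\tau x}+\frac{2x}{1+hx}\{uW_--(h-t)\}.$$

Then $\Gamma_x-\Pi_{\tau x}\in C\tau\mathcal B$. The left side of (S5) equals
$$uW_++(1+hx)+x\{uW_--(h-t)\}-u(W_++xW_-)=1+tx.\qquad∎$$

**The tree.** Put $C_*=256C_1$, $C_0=3C_*$ and $b_*=\lceil(2C_*/\eta)^2\rceil$. The hypothesis $\eta\sqrt d>C_0$ gives $b_*\le d-1$. Let $L_0=\lceil\log_2d\rceil$, and define

$$b_k=\begin{cases}b_*,&k<L_0,\\ d-1,&k\ge L_0,\end{cases}\qquad A_k=\frac{\eta\sqrt{b_k}}{C_*}\ge2 .$$

Take a rooted tree with levels $0,\dots,L$, in which each vertex at level $k<L$ has $b_k$ children. Choose $L\ge0$ maximal such that the number of leaves satisfies
$$N=\prod_{k<L}b_k\le\frac p{41(s+\log p)}.$$
Put

$$\beta_0=\varepsilon,\qquad\beta_{k+1}=\beta_k/A_k,\qquad\tau_k=\frac{\beta_k}{4C_1},\qquad\delta=\sqrt{16\beta_L/\eta}.$$

Thus $\beta_k=\eta\tau_{k+1}\sqrt{b_k}/64$.

We have $b_k\beta_k\le b_*\varepsilon$ for all $k$, because $\beta_k\le\varepsilon/d$ when $k\ge L_0$. Also $\delta^2\le16\varepsilon/\eta$. So we can choose $c(H,\alpha)$ such that $\varepsilon\le c\eta^2$ implies

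$$b_k\beta_k\le\alpha/10,\qquad\delta\le\alpha/10,\qquad\operatorname{artanh}\varepsilon\le H .\tag{S6}$$

Each vertex $v$ carries a variable $x_v$, and each leaf $\ell$ carries one further variable $z_\ell$. For the subtree rooted at $v$, put

$$K_v(x,z)=\prod_{\text{edges }(v',v'')}\big(1+\tau_{\operatorname{level}(v'')}\,x_{v'}x_{v''}\big)\prod_{\text{leaves }\ell}(1+\delta x_\ell z_\ell),$$

where $v''$ is the child of $v'$.

A *weight* on this subtree is a function $\omega(o,z)\ge0$, where $o$ is a record of its $x$ variables. Its *coverage* is $\sum_{o\ni x}\omega(o,z)$. Its *shadow at $h$* is the weight

$$\omega^h(o)=E\big[\omega(o,z)(1+hx_v)K_v(x,z)\mid x\in o\big],$$

which does not depend on $z$. By definition, applying $\omega$ to the density $(1+hx_v)K_v$ produces the same measure on records as applying $\omega^h$ to the uniform density. A weight with coverage 1 is a MAR mechanism when $z$ is observed.

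Call $\omega$ *regular at $h$* if the following two properties hold.

- Both $\omega$ and $\omega^h$ satisfy the inequality of Condition (4) at every vertex.
- For each $o$, the function $\omega(o,\cdot)$ is a nonnegative combination of products $\prod_\ell(1+a_\ell z_\ell)$ with $|a_\ell|\le\delta$.

**Lemma 8.** *Let $v$ be a vertex at level $k$.*

*(a) For $\xi=\pm1$ there is a weight $\mathsf O_{v,\xi}$, regular at $0$ and vanishing unless $o_v=\xi$, such that both it and its shadow at $0$ have coverage $I(x_v=\xi)$.*

*(b) For $|h|,|t|\le\beta_k$ there is a weight $\mathsf M_{v,h,t}$, regular at $h$ and with coverage $1$, whose shadow at $h$ has coverage $1+tx_v$.*

*Proof.* Note that in (a), $\mathsf O_{v,\xi}^h=(1+h\xi)\mathsf O_{v,\xi}^0$ for every $h$. We use induction from the leaves.

*Leaves.* For (a), take $I(o_v=\xi)$. For (b), give weight $\frac\eta8(1+az)$ to $*$, and weight $1-\frac\eta8(1+az)$ to each observed value. The shadow is

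$$\omega^h(*)=\tfrac\eta8(1+a\delta h),\qquad\omega^h(x)=(1+hx)\big\{1-\tfrac\eta8(1+a\delta x)\big\}.$$

Its coverage is $1+x\{(1-\eta/8)h-\eta a\delta/8\}$. This equals $1+tx$ for a value of $a$ with $|a|\le16\beta_L/(\eta\delta)=\delta$. Both weights of $*$ are at most $\eta/4$, and all weights of observed values exceed $1/2$. So the weight is regular.

*Internal vertices.* Let $v$ have children $v_1,\dots,v_b$, and put $\tau=\tau_{k+1}$. Write $w$ for the values of the children, and put $\mathsf O_w=\bigotimes_j\mathsf O_{v_j,w_j}$. By (S6), Lemma 7 applies, and so does Lemma 6 with $\beta=\beta_{k+1}=4C_1\tau$ and with $\tau x$ in place of $h$.

Let $G\in\Pi_{\tau x}+C_1\tau\mathcal B$. By Lemma 6, $G$ is a convex combination of functions $G_{I,t}$. Let $\mathsf B_{x,G}$ be the same convex combination of the weights

$$\sum_{w_I}\ \bigotimes_{j\in I}\mathsf O_{v_j,w_j}\otimes\bigotimes_{j\notin I}\mathsf M_{v_j,\,\tau x,\,t_j(w_I)} .$$

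It has coverage 1. Let $\mathsf B'_{x,G}$ be obtained by replacing every factor with its shadow at $\tau x$. By the induction hypothesis, $\mathsf B'_{x,G}$ has coverage $G(w)$.

Since $K_v=\prod_j(1+\tau x_vx_{v_j})K_{v_j}$, the shadow at $h$ of $I(o_v=x)\mathsf B_{x,G}$ is $I(o_v=x)(1+hx)\mathsf B'_{x,G}$. Hence $\mathsf O_{v,\xi}=I(o_v=\xi)\mathsf B_{\xi,1}$ has the coverages required in (a).

For (b), take $u$ and $\Gamma_x$ from Lemma 7, and set

$$\mathsf M_{v,h,t}=I(o_v=*)\sum_wu(w)\mathsf O_w+\sum_{x=\pm1}I(o_v=x)\Big\{\tfrac12\mathsf B_{x,\Gamma_x}+\sum_w\big(\tfrac12-u(w)\big)\mathsf O_w\Big\}.$$

Its coverage is $u+\frac12+(\frac12-u)=1$. With $\mathsf O_w^0=\bigotimes_j\mathsf O^0_{v_j,w_j}$, its shadow at $h$ is

$$I(o_v=*)\sum_wuW_+\mathsf O_w^0+\sum_{x=\pm1}I(o_v=x)(1+hx)\Big\{\tfrac12\mathsf B'_{x,\Gamma_x}+\sum_w\big(\tfrac12-u\big)\Pi_{\tau x}\mathsf O_w^0\Big\}.$$

By (S5), the shadow has coverage $1+tx_v$.

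It remains to check regularity. The form of the dependence on $z$, and the inequalities at vertices below $v$, are preserved by tensor products and nonnegative sums. At $v$ the inequality is trivial in (a). In (b), compare the coefficients of $\mathsf O_w$ and of $\mathsf O_w^0$. We have

$$u\le\tfrac{2\eta}3\big(\tfrac12-u\big),\qquad W_+\le\tfrac32(1+hx)\Pi_{\tau x}.$$

The first holds because $u\le\eta/4\le1/8$, and the second because $b\tau$ and $|h|$ are at most $1/40$. Together they give the inequality for the weight and for its shadow. ∎

**Proof of Theorem 2.** *Step 1: two trees with the same records.* Let $Y$ be uniform on $\pm1$, and put $\omega_y=\mathsf M_{\mathrm{root},\varepsilon y,0}$. Given $Y=y$, define two kinds of tree.

- An *active* tree has density $(1+\varepsilon yx_{\mathrm{root}})K_{\mathrm{root}}(x,z)$ and mechanism $\omega_y$.
- An *inert* tree has uniform $x$ and mechanism $\omega_y^{\varepsilon y}$.

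By Lemma 8, both mechanisms have coverage 1 and satisfy Condition (4). By the definition of the shadow, the record of the $x$ variables has the same law in both, given $Y$.

*Step 2: the models.* Take $4s$ trees and a pool of $M=\lceil40N\log p\rceil$ always observed covariates. Each tree has fewer than $2N$ vertices, so at most $41N(s+\log p)\le p$ covariates are used. The remaining covariates are uniform and always observed.

Let $g$ be one of the trees, and let $\pi$ be an injection from its leaves into the pool. In model $(g,\pi)$, tree $g$ is active and $z_\ell$ is pool covariate $\pi(\ell)$. The other trees are inert and the other pool covariates are uniform. These components are independent given $Y$.

Conditions (1), (3) and (4) hold. Given $Y$, the law has the form (2.1) on a graph of degree at most $d$, with interactions $\operatorname{artanh}\tau_k$ and $\operatorname{artanh}\delta$. So (S6) gives Condition (2).

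The response enters the density only through the root of tree $g$, whose correlation with $Y$ is $\varepsilon$. Every other correlation with $Y$ is at most $\varepsilon/10$ in absolute value. This proves the first two assertions of the theorem.

*Step 3: the pool reveals little.* For $k\ge L_0$ we have $A_k\ge\eta\sqrt d/C_0=d^\gamma\ge b_k^\gamma$. Hence $\prod_{k<L}A_k\ge d^{-L_0}N^\gamma$. Maximality of $L$ gives $N\ge p/\{41d(s+\log p)\}$, and we have $\eta\ge1/d$. For a sufficiently small $c_d$, (2.4) therefore implies

$$4n\delta^2=\frac{64\,n\varepsilon}{\eta\prod_{k<L}A_k}\le1 .\tag{S7}$$

Let $Q_g$ be the law of the sample under model $(g,\pi)$, with $\pi$ drawn once uniformly at random. Let $Q_0$ be its law when all trees are inert and the pool is uniform. By Step 1, these laws can differ only in the conditional law of the pool.

Consider one observation of the active tree. By regularity, the law of $z$ given $Y$ and the record of $x$ is a mixture of product laws with factors proportional to $(1+a_\ell z_\ell)(1+\delta x_\ell z_\ell)$. We can therefore adjoin a random vector $\mu$, with $|\mu_\ell|\le2\delta$, such that the $z_\ell$ are conditionally independent with means $\mu_\ell$. For $\ell\ne\ell'$, with expectations now under the active law,

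$$E\mu_\ell\mu_{\ell'}=Ez_\ell z_{\ell'}=\delta^2Ex_\ell x_{\ell'}\ge0 .$$

The correlation of two leaves is the product of the $\tau$'s along the path between them. Since $b_k\tau_{k+1}^2\le1/2$, we get $\sum_{\ell'\ne\ell}Ex_\ell x_{\ell'}\le1$.

Put $\chi_{\ell\ell'}=(1+E\mu_\ell\mu_{\ell'})^n-1\ge0$. By (S7) and the inequality $e^a-1\le2a$ on $[0,1]$,

$$\chi_{\ell\ell}\le2,\qquad\sum_{\ell'\ne\ell}\chi_{\ell\ell'}\le\tfrac12 .\tag{S8}$$

Condition on the responses, the tree records and the $n$ vectors $\mu_i$, all of which are independent of $\pi$. Given $\pi$, the columns of the pool are independent. Column $\pi(\ell)$ has density $f_\ell=\prod_{i\le n}(1+\mu_{i\ell}z_i)$, and the other columns are uniform.

Reveal the columns one at a time, together with the leaves to which the earlier columns belong. Suppose $j$ columns remain, and let $U$ be the set of leaves not yet placed. The next column has density
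$$1+j^{-1}\sum_{\ell\in U}(f_\ell-1).$$
Averaged over the $\mu_i$, its $\chi^2$ divergence from the uniform law is $j^{-2}\sum_{\ell,\ell'\in U}\chi_{\ell\ell'}$.

A given leaf lies in $U$ with probability $j/M$. Two distinct leaves do so with probability at most $(j/M)^2$. The chain rule, convexity of the Kullback–Leibler divergence, the bound $\mathrm{KL}\le\chi^2$ and (S8) give

$$\mathrm{KL}(Q_g\|Q_0)\le\sum_{j=1}^M\Big(\frac{2N}{jM}+\frac N{2M^2}\Big)\le\frac{5N\log p}M\le\frac18 .$$

By Pinsker's inequality, the total variation distance between $Q_g$ and $Q_0$ is at most $1/4$.

*Step 4: conclusion.* The procedure retains at most $s$ of the $4s$ roots. So for some $g$, the root of tree $g$ is retained with $Q_0$-probability at most $1/4$. Its $Q_g$-probability is then at most $1/2$. Since $Q_g$ is an average over $\pi$, the same bound holds in some model $(g,\pi)$. ∎

### C. The remaining proofs

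**Proof of Corollary 1.** On the event of Theorem 1, a dominant covariate with $\Delta_k^{1/2}>4e_n$ has the largest $\hat\Delta_k$. Since $\Lambda\asymp\log p$, this gives both upper bounds.

If $\eta\sqrt d>C_0$, then (2.4) holds with $\varepsilon=c\eta^2$ for all large $n$, because $p$ exceeds every power of $n$. Theorem 2 gives $\varepsilon^*\ge c\eta^2$.

For the other term, take complete data with independent uniform covariates. Let one of them, chosen uniformly at random, have correlation $\varepsilon$ with $Y$. Each such sample law is within Kullback–Leibler divergence $n\varepsilon^2$ of full independence. Under full independence, the chosen index is retained with probability at most $s/p$.

By the data processing inequality, the success probability is at most $(n\varepsilon^2+\log2)/\log(p/s)$. For large $n$ this is below $1/2$ when $\varepsilon$ is a small multiple of $\sqrt{\log p/n}$. Such an $\varepsilon$ also satisfies $\operatorname{artanh}\varepsilon\le H$. All models used in the lower bounds satisfy Condition (4). ∎

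**Proof of Proposition 1.** Fix a class, with covariate law $P$ and mechanism $m$. For records with $m(o)>0$, put

$$\psi_{ka}(o)=I(o_k=a)\{1+m(o^k)/m(o)\}\in[0,2].$$

By Condition (4), if $o_k\ne*$ and $m(o)=0$, then $m(o^k)=0$. Hence $\sum_{o\ni x}m(o)\psi_{ka}(o)=I(x_k=a)$ for every $x$. So $\psi_{ka}(O)$ has mean $Q(X_k=a)$ under every covariate law $Q$.

(a) Average $\psi_{ka}$ over the class and normalize over $a$. Hoeffding's inequality, the Chernoff bound on the class sizes and Lemma 4 give the result.

(b) Let $\mathcal F$ consist of the laws of the form (2.1), without the centering constraints, that have degree at most $d$ and whose parameters are multiples of $(np^2)^{-1}$ in $[-H-1,H+1]$. Then $\log|\mathcal F|\le Cdp\Lambda$. Rounding the true parameters gives a member $Q$ with $Q\ge e^{-2/n}P$ pointwise.

Write $Q(o)=Q(X\in o)$, and let $\hat P$ maximize $\prod_iQ(O_i)$ over $\mathcal F$. Then $\prod_i\hat P(O_i)/P(O_i)\ge e^{-2}$. Put
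$$\mathsf h^2(Q)=\sum_om(o)\big\{\sqrt{Q(o)}-\sqrt{P(o)}\big\}^2.$$

By MAR, $E\sqrt{Q(O)/P(O)}=1-\mathsf h^2(Q)/2$. By Markov's inequality, a fixed $Q$ has likelihood ratio at least $e^{-2}$ with probability at most $\exp\{1-n_r\mathsf h^2(Q)/2\}$. A union bound gives $\mathsf h^2(\hat P)\le Cdp\Lambda/n_r$ with high probability.

Total variation is at most the Hellinger distance $\mathsf h$, and $0\le\psi_{ka}\le2$. Therefore
$$|\hat P(X_k=a)-P(X_k=a)|\le2\,\mathsf h(\hat P)\qquad\text{for all }k,a.$$
The bound on the class sizes and Lemma 4 complete the proof. ∎
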